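# Exact Contraction Radii and Optimal Subspace Shrinkage for Functional Horseshoe Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the functional horseshoe (fHS) prior of Shin, Bhattacharya and Johnson in fixed-design regression with Gaussian errors of known variance. Let $m$ be the number of basis directions outside the parametric subspace, and let $b$ be the shrinkage hyperparameter. When $m\to\infty$ and $b\log m\to0$, we find the asymptotic posterior error, including its constant, for every sequence of true functions. No separation from the subspace is needed. For a spline basis of optimal size, we deduce necessary and sufficient conditions on $b$ for the parametric rate on the subspace and for the minimax rate, with no logarithmic factor, over a Hölder ball. We next find the smallest worst-case regret against ideal linear shrinkage among all estimators whose excess risk on the subspace is at most $\gamma$. The answer is exact to first order as $\gamma\to0$, uniformly in the dimension, and a tuned fHS posterior mean attains it. Finally, a multilevel fHS prior on nested spaces satisfies a posterior oracle inequality with leading constant one and adapts to unknown smoothness. Proofs are given in the supplementary material at the end of the article.

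## 1 Introduction

Shrinking an estimator towards a linear subspace is one of the oldest uses of the phenomenon of James and Stein (1961). It can be done through a preliminary test (Sclove et al. 1972) or through a beta prior on the shrinkage factor (Strawderman 1971; Polson and Scott 2012). The horseshoe prior (Carvalho et al. 2010) applies the second device coordinate by coordinate. Shin, Bhattacharya and Johnson (2020), hereafter SBJ, applied it to the whole departure of a regression function from a parametric class, and called the result the functional horseshoe (fHS) prior. Wiemann and Kneib (2021) later added a smoothing component.

Consider the model
$$
Y=F_0+\varepsilon,\qquad \varepsilon\sim \mathrm N(0,\sigma^2\mathrm I_n), \tag{1}
$$
where $F_0=(f_0(x_1),\dots,f_0(x_n))^{\mathrm T}$, the points $x_i\in[0,1]$ are fixed, and $\sigma^2$ is known. The main theorem of SBJ (Theorem 3.3) uses $k_n\asymp n^{1/(1+2\alpha)}$ spline basis functions and a hyperparameter $b$ with
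$$
k_n\log k_n\prec-\log b\prec(nk_n)^{1/2}. \tag{2}
$$
It gives the squared contraction rate $n^{-1}$ when $f_0$ is parametric. It gives $n^{-2\alpha/(1+2\alpha)}\log n$ when $f_0$ is $\alpha$-smooth and stays a fixed distance away from the parametric class. SBJ leave open what happens when $f_0$ approaches that class.

Stronger rate results are available for other priors. Gao and Zhou (2016) obtained adaptation without logarithmic factors from a block prior. Gao et al. (2020) proved a general posterior oracle inequality for model selection priors, with a leading constant larger than one. Wu et al. (2024) and Linero (2025) obtained parametric behavior on a submodel by giving it sufficient prior mass. Agapiou et al. (2025, 2026) proved adaptation up to logarithmic factors for horseshoe and other heavy-tailed series priors, and Sparks et al. (2015) characterized posterior consistency under $g$-priors. These results do not give the exact error near the submodel, or the smallest price at which parametric behavior can be had.

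In this article we answer both questions. Theorem 3.2 gives the exact asymptotic error of the fHS posterior at every truth, provided that the number $m$ of nonparametric directions diverges and $b\log m\to0$. In the spline setting of SBJ, it leads to the replacement of (2) by
$$
b\log k_n\to0,\qquad -\log b=O(k_n).
$$
The first condition is necessary and sufficient for the parametric rate. The second is necessary and sufficient for the minimax rate to hold uniformly over a Hölder ball that contains a separated function.

We then compare the fHS procedure with all other procedures. Theorem 4.1 solves, to first order and uniformly in the dimension, a regret version of Bickel's (1983) problem of doing very well on a subspace. The fHS posterior mean attains the optimal constant. Theorem 5.1 removes the need to know $\alpha$. For nested spaces and Gaussian errors, it reduces the leading constant of the posterior oracle inequality to one.

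## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_{2,n}^2=n^{-1}\|\cdot\|^2$. The column space of a matrix $A$ is $\mathfrak L(A)$. The symbols $P_0$ and $E_0$ refer to the law of $Y$ in (1). The symbols $\mathbb P$ and $\mathbb E$ refer to the joint law of $Y$ and a posterior draw $F$, so that $\mathbb P(\cdot)=E_0P(\cdot\mid Y)$. We say that $U_n=o_{\mathbb P}(c_n)$ *on* an event $\mathcal A_n$ if $\mathbb P(\mathcal A_n,\,|U_n|>\kappa c_n)\to0$ for every $\kappa>0$.

The Hölder ball $\mathcal H(\alpha,R)$ consists of functions on $[0,1]$ whose derivatives of orders $0,\dots,\lceil\alpha\rceil-1$ are bounded by $R$, the last being Hölder continuous of order $\alpha-\lceil\alpha\rceil+1$ with constant $R$. Its members can be approximated in the supremum norm with error $O(k^{-\alpha})$, uniformly over the ball. One may use splines of fixed order at least $\alpha$ on $k$ equal intervals (de Boor 2001, Chapter XII), or polynomials of degree less than $k$ (DeVore and Lorentz 1993, Chapter 7).

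For an integer $m\ge1$ and $x\ge0$, define
$$
K_m(x)=\frac12\Big\{x-m\log\Big(1+\frac xm\Big)\Big\},\qquad r_m(x)=\frac{mx}{m+x},\qquad \psi_m(x)=\frac{x^2}{m+x}.
$$
The convex function $K_m(x)$ is the Kullback–Leibler divergence of $\mathrm N(0,(1+x/m)\mathrm I_m)$ from $\mathrm N(0,\mathrm I_m)$. We have $K_m'(x)=x/\{2(m+x)\}$ and $\psi_m'/K_m'\in[2,4]$. Therefore
$$
2K_m\le\psi_m\le4K_m,\qquad \max\{2\sqrt{mK_m(x)},\,2K_m(x)\}\le x\le2\sqrt{mK_m(x)}+4K_m(x). \tag{3}
$$

For $L>0$, let $\lambda(m,L)$ be the solution of $K_m(\lambda)=L$, and put
$$
\Delta(m,L)=\psi_m\{\lambda(m,L)\}\in[2L,4L].
$$
The function $\Delta$ is $4$-Lipschitz in $L$. If $L/m\to0$, then $\lambda\sim2\sqrt{mL}$ and $\Delta\sim4L$. If $L/m\to\infty$, then $\lambda\sim\Delta\sim2L$.

## 3 The functional horseshoe posterior

Let $\Phi$ be a basis matrix of rank $k_n$, and let $\Phi_0$ be a null regressor matrix of rank $d_0$, with $\mathfrak L(\Phi_0)\subsetneq\mathfrak L(\Phi)$. Denote the two projections by $\mathrm Q_\Phi$ and $\mathrm Q_0$. Put $\mathrm Q_1=\mathrm Q_\Phi-\mathrm Q_0$ and $m=k_n-d_0$. The fHS prior on $F=\Phi\beta\in\mathfrak L(\Phi)$ is
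$$
\pi(F\mid\tau)\propto\tau^{-m}\exp\Big\{-\frac{\|\mathrm Q_1F\|^2}{2\sigma^2\tau^2}\Big\},\qquad \omega=\frac1{1+\tau^2}\sim\mathrm{Beta}(a,b). \tag{4}
$$
Throughout, $a\in[a_0,1]$ for a fixed $a_0>0$, $b\in(0,1)$, and $L=-\log b$. The letter $C$ denotes positive constants that depend only on $a_0$.

Set
$$
u=1-\omega,\qquad T=\|\mathrm Q_1Y\|^2/\sigma^2,\qquad s=\|\mathrm Q_1F_0\|^2/\sigma^2 .
$$
As in SBJ, Gaussian conjugacy gives
$$
\pi(u\mid Y)\propto u^{b-1}(1-u)^{a-1}e^{\ell(u)},\qquad \ell(u)=\frac m2\log(1-u)+\frac{uT}2. \tag{5}
$$
A posterior draw can be written as
$$
F=\mathrm Q_0(Y+\sigma\xi)+u\mathrm Q_1Y+\sigma\sqrt u\,\mathrm Q_1\xi,
$$
where $\xi\sim\mathrm N(0,\mathrm I_n)$ is independent of $(Y,u)$. Hence
$$
\|F-F_0\|^2=\|\mathrm Q_0(\varepsilon+\sigma\xi)\|^2+\|(\mathrm I-\mathrm Q_\Phi)F_0\|^2+\sigma^2D,\qquad D=\frac{\|\mathrm Q_1(F-F_0)\|^2}{\sigma^2}. \tag{6}
$$
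The first term has the law $2\sigma^2\chi^2_{d_0}$ and the second is deterministic. The contraction problem is thus the problem of describing $D$.

The key step is to compare $u$ with the positive-part James–Stein weight $\hat u=t/T$, where $t=(T-m)_+$.

**Lemma 3.1** (Bounds on the posterior weight). *Put $K=K_m(t)$, $\bar u=E(u\mid Y)$ and $V=T\,E\{(u-\hat u)^2\mid Y\}$. The following hold for all $m\ge1$, $b\in(0,1)$ and $T>0$.*

*(i) $V\le2+\psi_m(t)$.*

*(ii) If $K\ge1$ and $0<\eta\le1/4$, then*
$$
T\,E\{(u-\hat u)^2\mathbf 1(u\ge\eta\hat u)\mid Y\}\le C/\eta,\qquad P(u<\eta\hat u\mid Y)\le4K(e^{L-K}+e^{-K/2}).
$$

*(iii) We have $\bar u\le Cbe^{(m+t)/2}$, $\ \sqrt m\,\bar u\le Cb(1+K)e^K$, and*
$$
P\{u>b/(T+m)\mid Y\}\le Cb\{L+\log m+(1+K)^2e^K\}.
$$

Parts (ii) and (iii) meet at $K=L$, up to polynomial factors. This is what allows us to locate the transition between the parametric and nonparametric fits.

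### 3.1 Posterior concentration radius

We can now give the main result. It places no condition on the design or on the true function.

**Theorem 3.2.** *Consider (1) with the prior (4). Suppose that $m\to\infty$ and $b\log m\to0$. Let $\lambda=\lambda(m,L)$ and $\mathcal A_n=\{T>m+\lambda\}$. For every sequence $F_0\in\mathbb R^n$, the following hold.*

*(i) With $z_n=(s-\lambda)/\sqrt{2m+4\lambda}$,*
$$
P_0(\mathcal A_n)-\Pr\{\mathrm N(0,1)\le z_n\}\to0 .
$$

*(ii) On $\mathcal A_n^c$, we have $u=o_{\mathbb P}(1)$ and $\|\mathrm Q_1F\|/\sigma=o_{\mathbb P}(1)$. In particular,*
$$
\sqrt D=\sqrt s+o_{\mathbb P}(1).
$$

*(iii) On $\mathcal A_n$,*
$$
u=\{1+o_{\mathbb P}(1)\}\frac{s}{m+s},\qquad D=\{2+o_{\mathbb P}(1)\}\frac{ms}{m+s}.
$$

Theorem 3.2 shows that the posterior has two phases. Below $s=\lambda$, it agrees with the posterior of the parametric model up to $o(n^{-1/2})$ in the empirical norm. Above $s=\lambda$, the error $D$ is twice the risk $r_m(s)$ of ideal linear shrinkage. In a window of width $\sqrt{2m+4\lambda}=o(\lambda)$, the data choose between the phases with the probabilities in (i). The largest asymptotic value of $D$ over all truths is therefore $\max(\lambda,2m)$.

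We next specialize to the setting of SBJ. We say that the posterior *contracts at rate* $\epsilon_n$ if $\mathbb P(\|F-F_0\|_{2,n}^2>\zeta_n\epsilon_n^2)\to0$ for every diverging sequence $\zeta_n$.

**Corollary 3.3.** *Let $d_0$ and $\sigma$ be fixed, and let $k_n\asymp n^{1/(1+2\alpha)}$. Suppose that $\|(\mathrm I-\mathrm Q_\Phi)F_0\|_{2,n}=O(k_n^{-\alpha})$ uniformly over $\mathcal H(\alpha,R)$, as is the case for the splines of Section 2.*

*(i) For $F_0\in\mathfrak L(\Phi_0)$, the posterior contracts at rate $n^{-1/2}$ if and only if $b\log k_n\to0$.*

*(ii) If $L=O(k_n)$, the posterior contracts at rate $n^{-\alpha/(1+2\alpha)}$ uniformly over $\mathcal H(\alpha,R)$. The converse holds whenever the ball contains a function with $\|(\mathrm I-\mathrm Q_0)F_0\|^2\asymp n$.*

*(iii) If $f_0\in\mathcal H(\alpha,R)$ satisfies $\|(\mathrm I-\mathrm Q_0)F_0\|^2\asymp n$, and if $b\log k_n\to0$ and $L=o(n)$, then*
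$$
\|F-F_0\|_{2,n}^2=\|(\mathrm I-\mathrm Q_\Phi)F_0\|^2_{2,n}+\{2+o_{\mathbb P}(1)\}\,\sigma^2k_n/n .
$$

Parts (i) and (iii) contain the theorem of SBJ and remove its logarithm. They also show that neither restriction in (2) is needed for its conclusions, although SBJ suggest otherwise in their discussion.

Part (ii) shows that no choice of $b$ in the range (2) is uniformly minimax. For the default $b=\exp(-k_n\log n/2)$ of SBJ, the worst-case squared radius is asymptotic to $\sigma^2k_n\log n/n$. It occurs at truths that their theorem excludes. The much milder choice $b=1/k_n$ attains both optimal rates.

### 3.2 Model selection procedure and its threshold

SBJ select the parametric model when $E(\omega\mid Y)>1/2$, and prove consistency for $s=0$ and $s\asymp n$. Since $u$ is bounded, Theorem 3.2 gives, under its conditions,
$$
E(\omega\mid Y)=1-\frac{s}{m+s}\mathbf 1_{\mathcal A_n}+o_{P_0}(1).
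$$
Thus, with probability tending to one, their rule selects the parametric model if $\limsup s/\max(\lambda,m)<1$, and rejects it if $\liminf s/\max(\lambda,m)>1$.

## 4 Optimality among all procedures

The fHS posterior ignores departures from the subspace of squared size below $\sigma^2\lambda$. We now ask whether another procedure could behave equally well on the subspace at a lower cost elsewhere.

Let $\mathcal C(\gamma)$ be the class of all estimators $\hat F$ such that
$$
\sigma^{-2}E_0\|\hat F-F_0\|^2\le d_0+\gamma\quad\text{for every }F_0\in\mathfrak L(\Phi_0).
$$
Here $d_0$ is the risk of least squares in the parametric model. For $F_0\in\mathfrak L(\Phi)$, the best of the linear rules $\mathrm Q_0Y+c\,\mathrm Q_1Y$ has risk $d_0+r_m(s)$. We therefore define
$$
\operatorname{Reg}(\hat F)=\sup_{F_0\in\mathfrak L(\Phi)}\big\{\sigma^{-2}E_0\|\hat F-F_0\|^2-d_0-r_m(s)\big\}.
$$

**Theorem 4.1.** *Let $L_\gamma=\log(1/\gamma)$.*

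*(i) As $\gamma\to0$, uniformly in $n$, $d_0$ and $m\ge1$,*
$$
\inf_{\hat F\in\mathcal C(\gamma)}\operatorname{Reg}(\hat F)=\{1+o(1)\}\,\Delta(m,L_\gamma).
$$
*For all $\gamma$ below a constant depending only on $a_0$, the fHS posterior mean with $b=\gamma/L_\gamma^4$ belongs to $\mathcal C(\gamma)$ and has regret at most $\Delta(m,L_\gamma)+C\sqrt{L_\gamma}$.*

*(ii) Let $m\to\infty$ and $\gamma\to0$. Let $F$ be drawn from any data-dependent distribution for which $\mathbb P(\|\mathrm Q_1F\|>\sigma)\le\gamma$ at $F_0=0$. For each $\kappa\in(0,1)$, there are truths $F_0\in\mathfrak L(\Phi)$ with $s/\lambda(m,L_\gamma)\to1-\kappa$ at which $\mathbb P(\|\mathrm Q_1F\|>\sigma)\to0$. The fHS posterior satisfies the bound at $F_0=0$ with $\gamma=Cb\{\log m+(1+L)^3\}$.*

According to part (i), the price of excess risk $\gamma$ on the subspace is $2\log(1/\gamma)$ in low dimensions and $4\log(1/\gamma)$ in high dimensions. The function $\Delta$ interpolates between the two, and the fHS posterior mean is optimal along the whole curve. Part (ii) shows that, when $\log\log m=o(L)$, no prior that concentrates equally well on the subspace can lower the threshold of Theorem 3.2 by a constant factor.

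Problems of this kind were posed by Bickel (1983, 1984). The logarithmic price in one dimension is classical; see also Brown and Low (1996). The benchmark $r_m(s)$ is the one in the oracle inequality for the James–Stein estimator (Donoho and Johnstone 1995). Our lower bound uses a change of measure to a mixture, as is standard in signal detection (Ingster and Suslina 2003).

## 5 A multilevel prior for unknown smoothness

Corollary 3.3 uses $\alpha$ to choose $k_n$. To avoid this, we shrink each of a sequence of spaces towards its predecessor. Let
$$
\mathfrak L(\Phi_0)=\mathfrak L_0\subseteq\mathfrak L_1\subseteq\dots\subseteq\mathfrak L_J\subseteq\mathbb R^n
$$
have dimensions $d_j$ and projections $\mathrm Q_{(j)}$, and put $m_j=d_j-d_{j-1}$. On $\mathfrak L_J$, define
$$
\pi(F\mid\tau_1,\dots,\tau_J)\propto\prod_{j:\,m_j\ge1}\tau_j^{-m_j}\exp\Big\{-\frac{\|(\mathrm Q_{(j)}-\mathrm Q_{(j-1)})F\|^2}{2\sigma^2\tau_j^2}\Big\}, \tag{7}
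$$
where the variables $1/(1+\tau_j^2)$ are independent $\mathrm{Beta}(a,b_j)$ with $b_j=b\exp(-4m_j-j)$.

This is a mixture of block $g$-priors in the sense of Som et al. (2014). The use of blocks to remove logarithmic factors follows Cai (1999) and Gao and Zhou (2016). The choice of $b_j$ is suggested by Theorem 3.2. It places each threshold above $m_j$, where $2r_{m_j}(s)\le s$, so that activating a level does not increase the error.

**Theorem 5.1.** *Consider (1) with the prior (7). For every $n$, every $b\in(0,1)$ and every $F_0\in\mathbb R^n$,*
$$
\mathbb E\|F-F_0\|^2\le2\sigma^2d_0+\min_{0\le j\le J}\Big[\|(\mathrm I-\mathrm Q_{(j)})F_0\|^2+C\sigma^2\{d_j-d_0+j(j+L)\}\Big]+C\sigma^2b^{1/8}.
$$

**Corollary 5.2.** *Let $J=\lceil\log_2n\rceil$ and $b=1/n$. For $j\geq 1$, let $\mathfrak L_j$ be spanned by $\mathfrak L(\Phi_0)$ and the polynomials of degree less than $2^j$ evaluated at the design points. For all $\alpha,R>0$, there is $C'=C'(\alpha,R,\sigma,a_0)$ such that, for all large $n$, every design and every $f_0\in\mathcal H(\alpha,R)$,*
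$$
\mathbb E\|F-F_0\|_{2,n}^2\le\frac{\sigma^2(2d_0+Cn^{-1/8})}{n}+\min\Big\{\|(\mathrm I-\mathrm Q_0)F_0\|_{2,n}^2,\ C'n^{-2\alpha/(1+2\alpha)}\Big\}.
$$
*The same holds for splines of a fixed order on $2^j$ equal intervals, for all $\alpha$ up to that order, with $C'$ depending also on the order.*

The posterior of the parametric model has expected error exactly $2\sigma^2d_0/n+\|(\mathrm I-\mathrm Q_0)F_0\|_{2,n}^2$. The multilevel posterior is therefore never worse than it by more than $o(1/n)$. At the same time it attains the minimax rate for every smoothness level.

Theorem 4.1 of Gao et al. (2020) covers non-nested models and sub-Gaussian errors, but multiplies the approximation error by a constant larger than one. Leading constant one is known for certain averages of projection estimators (Leung and Barron 2006). Theorem 5.1 obtains it for the whole posterior, including its spread.

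## 6 Conclusion

We have described the fHS posterior at every distance from the parametric subspace, when $m\to\infty$ and $b\log m\to0$. Its behavior is governed by the single equation $K_m(\lambda)=-\log b$. The same equation determines the best possible trade-off between efficiency on the subspace and regret away from it. A multilevel version adapts to unknown smoothness with no logarithmic loss.

Our results use Gaussian errors, a known variance and the empirical norm. They also rely on the orthogonality of the shrunken components, so they do not cover additive models with correlated components.

## Supplementary Material

Identify the range of $\mathrm Q_1$ with $\mathbb R^m$ and write
$$
\theta=\mathrm Q_1F_0/\sigma,\qquad X=\mathrm Q_1Y/\sigma=\theta+Z,\qquad \vartheta=\mathrm Q_1F/\sigma=uX+\sqrt u\,W .
$$
The vectors $Z$ and $W$ are standard Gaussian, and $W$ is independent of $(Z,u)$. Thus $s=\|\theta\|^2$, $T=\|X\|^2$ and $D=\|\vartheta-\theta\|^2$. Put $u_0=s/(m+s)$ and $r=r_m(s)$.

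We use three elementary facts about (5).

- The family has a monotone likelihood ratio, so $u$ is stochastically increasing in $T$.
- For $T\ge m$, the function $\ell$ is concave, $\ell(0)=0$, $\ell(u)\le ut/2$, and $\max\ell=\ell(\hat u)=K_m(t)$.
- For $T\ge m$ and $u\le1/(2\sqrt m)$, we have $\ell(u)\ge-mu^2/2\ge-1/8$, because $\log(1-u)\ge-u-u^2$ on $[0,1/2]$.

Let $N=\int_0^1u^{b-1}(1-u)^{a-1}e^{\ell(u)}du$.

### A Proof of Lemma 3.1

**(i)** Let $A=a+m/2$. The derivative of $u^b(1-u)^Ae^{uT/2}$ integrates to zero over $(0,1)$. This gives
$$
T\,E(u^2\mid Y)=2b+(T-2A-2b)\bar u\le2+t\bar u .
$$
Hence $V=T\,E(u^2\mid Y)-2t\bar u+T\hat u^2\le2+\psi_m(t)$.

**(ii)** By (3), $t\ge2\sqrt m$. The posterior density of $(1-u)T/2$ is proportional to $u^{b-1}$ times the density of $G\sim\mathrm{Gamma}(A,1)$, restricted to $(0,T/2)$. We have $u^{b-1}\le\hat u^{b-1}/\eta$ for $u\ge\eta\hat u$, and $u^{b-1}\ge\hat u^{b-1}$ for $u\le\hat u$. Therefore
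$$
T\,E\{(u-\hat u)^2\mathbf 1(u\ge\eta\hat u)\mid Y\}\le\frac{E(m-2G)^2/T}{\eta\,\Pr(m/2\le G\le m/2+\sqrt m)} .
$$
The numerator equals $4(A+a^2)/T\le10$. The probability in the denominator is positive and continuous in $a$ for each $m$. By the central limit theorem it has a positive limit as $m\to\infty$, uniformly in $a\in[a_0,1]$. This proves the first bound.

For the second, concavity gives $\ell(u)\ge Ku/\hat u$ on $[0,\hat u]$. Thus
$$
N\ge\hat u^b(e^K-1)/K\ge\hat u^be^K/(2K).
$$
Also $\ell(u)\le ut/2=\psi_m(t)u/(2\hat u)\le2Ku/\hat u$. The part of $N$ coming from $(0,\eta\hat u)$ is therefore at most
$$
2\hat u^b\int_0^{1/4}v^{b-1}e^{2Kv}dv\le2\hat u^b\Big\{\frac1b+\int_0^{1/4}\frac{e^{2Kv}-1}{v}dv\Big\}\le2\hat u^b(e^L+e^{K/2}),
$$
where we used $e^y-1\le ye^y$. Dividing by the lower bound on $N$ proves (ii).

**(iii)** By stochastic monotonicity, the bounds for $T<m$ follow from those for $T=m$. Assume $T\ge m$. Integration over $(0,1/(2\sqrt m))$ gives
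$$
N\ge e^{-1/8}(2\sqrt m)^{-b}/b. \tag{8}
$$
Since $\ell\le t/2$, we obtain $\bar u\le Cb\sqrt m\,e^{t/2}\le Cbe^{(m+t)/2}$.

Next put $h=\sqrt m/(1+\sqrt K)$. The function $\ell(u)+hu/2$ is $\ell$ with $T$ replaced by $T+h$. Hence
$$
\ell(u)+\frac{hu}2\le K_m(t+h)\le K+\frac{h(t+h)}{2(m+t)}\le K+\frac32,
$$
where the last step uses $t/\sqrt{m+t}\le2\sqrt K$. Moreover, $(\sqrt m\,u)^b\le1+\sqrt m\,u\le(1+\sqrt K)(1+hu)$. By (8),
$$
\bar u\le Cbe^K(1+\sqrt K)\int_0^1(1+hu)(1-u)^{a-1}e^{-hu/2}du .
$$
Splitting at $u=1/2$ bounds the integral by $12/h+(1+h)e^{-h/4}/a_0\le C/h$. This proves the second bound on $\bar u$.

Finally, let $x=b/(T+m)$ and $v=1/(t+2\sqrt m)$. On $(0,v]$ we have $\ell\le1/2$, $(1-u)^{a-1}\le2$ and $u^b\le(2\sqrt m)^{-b}$. By (8) and (3),
$$
P(x<u\le v\mid Y)\le Cb\log(1/x)\le Cb(L+\log m+1+K).
$$
By Markov's inequality and (3), $P(u>v\mid Y)\le\bar u/v\le C(1+K)\sqrt m\,\bar u$. Adding the two bounds completes the proof. $\square$

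When $u\le b/(T+m)$, we have $E(\|\vartheta\|^2\mid u,Y)=u^2T+um\le b$. Part (iii) therefore also gives
$$
E\{\min(1,\|\vartheta\|^2)\mid Y\}\le Cb\{L+\log m+(1+K)^2e^K\}. \tag{9}
$$

### B Risk bounds

**Lemma B.1.** *For all $m\ge1$, $b\in(0,1)$ and $\theta\in\mathbb R^m$, the following hold.*

*(a) $E_0\{T(\hat u-u_0)^2\}\le2$.*

*(b) $E_0\|\bar uX-\theta\|^2\le r+\Delta(m,L)+C\sqrt{1+L}$ and $\mathbb ED\le C(m+L)$.*

*(c) $\mathbb ED\le s+C(be^{4m})^{1/8}$.*

*(d) If $\theta=0$, then $E_0\|\bar uX\|^2\le Cb(1+L)^3$ and $\mathbb P(\|\vartheta\|>1)\le Cb\{\log m+(1+L)^3\}$.*

*Proof.* **(a)** If $T\ge m$, then $\hat u-u_0=m(T-m-s)/\{T(m+s)\}$. If $T<m$, then $\hat u=0$ and $s\le m+s-T$. In both cases,
$$
T(\hat u-u_0)^2\le m(T-m-s)^2/(m+s)^2 .
$$
Since $T$ has mean $m+s$ and variance $2m+4s$, the right side has expectation at most $2$.

**(b)** If $K\ge L+2\log(L+2)$, then Lemma 3.1(ii) with $\eta=1/4$, together with $T\hat u^2\le4K$, gives
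$$
V\le C+16K^2(e^{L-K}+e^{-K/2})\le C.
$$
Otherwise we use Lemma 3.1(i) and the Lipschitz property of $\Delta$. In either case,
$$
V\le\Delta(m,L)+8\log(L+2)+C. \tag{10}
$$

Let $U=\theta-u_0X$, so that $E_0\|U\|^2=r\le m$. Write $uX-\theta=(u-\hat u)X+(\hat u-u_0)X-U$. Then (a) and (10) give
$$
\mathbb ED\le3(E_0V+2+r)+m\le C(m+L).
$$

For the posterior mean, let $u^*=\langle\theta,X\rangle/T$, the minimizer of $c\mapsto\|cX-\theta\|^2$. Then
$$
\|\bar uX-\theta\|^2=\|u^*X-\theta\|^2+T(\bar u-u^*)^2\le\|U\|^2+T(\bar u-u^*)^2. \tag{11}
$$
We claim that $T(u^*-u_0)^2=\langle U,X\rangle^2/T$ has expectation at most $C$. The variable
$$
\langle U,X\rangle=(1-u_0)s+(1-2u_0)\langle\theta,Z\rangle-u_0\|Z\|^2
$$
has mean zero and variance at most $s+2m$. So the event $\{T\ge(m+s)/2\}$ contributes at most $4$.

The fourth central moment of $T$ is $12(m+2s)^2+48(m+4s)$. The complementary event thus has probability at most $C/(m+s)^2$. On it we use $\langle U,X\rangle^2/T\le\|U\|^2$ and the Gaussian moment bound $E_0\|U\|^4\le3r^2\le3m^2$. The Cauchy–Schwarz inequality proves the claim.

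Since $T(\bar u-\hat u)^2\le V$, Minkowski's inequality now gives
$$
E_0\{T(\bar u-u^*)^2\}\le\{(E_0V)^{1/2}+C\}^2.
$$
Combining this with (10), (11) and $\Delta\le4L$ proves (b).

**(c)** Because $u^2\le u$,
$$
E(D\mid Y)\le s+\bar u\,(T-2\langle\theta,X\rangle+m)=s+\bar u\,(\|Z\|^2+m-s).
$$
The last term is positive only if $s<\|Z\|^2+m$. In that case $m+t=\max(T,m)\le4\|Z\|^2+2m$, and Lemma 3.1(iii) gives
$$
\bar u\le\bar u^{1/8}\le Cb^{1/8}\exp(\|Z\|^2/4+m/8).
$$
Now $E\{(\|Z\|^2+m)e^{\|Z\|^2/4}\}=3m2^{m/2}$, and $1/8+(\log2)/2<1/2$. Hence $\mathbb ED\le s+Cb^{1/8}e^{m/2}$.

**(d)** When $\theta=0$, the Chernoff bound for $\chi_m^2$ reads $P_0(K>y)\le e^{-y}$. Thus $K$ is stochastically smaller than a standard exponential variable.

Lemma 3.1(i) gives $T\bar u^2\le2V+2\psi_m(t)\le C(1+K)$. Lemma 3.1(iii) and $T/m\le C(1+K)$ give $T\bar u^2\le Cb^2(1+K)^3e^{2K}$. The minimum of these two bounds increases with $K$, so
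$$
E_0(T\bar u^2)\le C\int_0^Lb^2(1+y)^3e^{y}dy+C\int_L^\infty(1+y)e^{-y}dy\le Cb(1+L)^3 .
$$
In the same way, $E_0\min\{1,b(1+K)^2e^K\}\le Cb(1+L)^3$. Since the left side of (9) is at most one, the second assertion follows. $\square$

### C Proofs of the results in Section 3.1

**Proof of Theorem 3.2.** The assumptions imply $L\to\infty$. Put $w=\sqrt{2m+4\lambda}$, which is $o(\lambda)$ by (3). It suffices to argue along subsequences on which $z_n\to z\in[-\infty,\infty]$.

*Part (i).* We have $T-m-s=(\|Z\|^2-m)+2\langle\theta,Z\rangle$. Since $m\to\infty$, the variable $(T-m-s)/\sqrt{2m+4s}$ is asymptotically standard normal for every sequence $s$. Consequently, for each fixed $y$,
$$
P_0(T-m>\lambda+yw)\to\Pr\{\mathrm N(0,1)\le z-y\}. \tag{12}
$$
To see this for finite $z$, note that $\sqrt{2m+4s}/w\to1$. For $z=-\infty$, use $\sqrt{2m+4s}\le w$. For $z=\infty$, use $\sqrt{2m+4s}\le w+2\sqrt{s-\lambda}=o(s-\lambda)$. Taking $y=0$ proves (i).

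We also need the fact that
$$
P_0(|K-L|\le L^{1/4})\to0. \tag{13}
$$
For large $L$, this event implies $t\ge\lambda/2$, since $K_m(\lambda/2)\le L/2$. On $[\lambda/2,\infty)$, (3) gives
$$
K_m'\ge\frac{\lambda}{4(m+\lambda)}\ge\frac{\sqrt{2L}}{4\sqrt{m+\lambda}}.
$$
The event therefore implies $|T-m-\lambda|\le2L^{-1/4}w$, and (13) follows from (12).

*Part (ii).* We have $\mathcal A_n=\{K>L\}$. By (13), we may replace $\mathcal A_n^c$ by $\{K\le L-L^{1/4}\}$. On this event, the right sides of (9) and of the last bound in Lemma 3.1(iii) are at most
$$
C\{bL+b\log m+(1+L)^2e^{-L^{1/4}}\}\to0 .
$$
Hence $u$ and $\|\vartheta\|$ are $o_{\mathbb P}(1)$ on $\mathcal A_n^c$. Finally, $|\sqrt D-\sqrt s|\le\|\vartheta\|$.

*Part (iii).* If $z=-\infty$, then $P_0(\mathcal A_n)\to0$ and there is nothing to prove. Otherwise $\liminf s/\lambda\ge1$, so $s/\sqrt m\to\infty$. Define
$$
q=ru_0=mu_0^2=r^2/m.
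$$
Then $q\ge\min(m,s^2/m)/4\to\infty$ and $q\le r$.

By (13), we may work on $\{K\ge L+L^{1/4}\}$. Apply Lemma 3.1(ii) with $\eta=q^{-1/2}$. Its second bound tends to zero uniformly on this event. Its first bound and Lemma B.1(a) then show that
$$
\sqrt T\,|u-u_0|=O_{\mathbb P}(q^{1/4})\quad\text{on }\mathcal A_n. \tag{14}
$$
Since $T\ge m$ there, $|u-u_0|/u_0=O_{\mathbb P}(q^{-1/4})$. This is the first assertion.

For the second, write
$$
\vartheta-\theta=(u_0X-\theta+\sqrt{u_0}\,W)+(u-u_0)X+(\sqrt u-\sqrt{u_0})W .
$$
The first term is Gaussian with mean $-(1-u_0)\theta$ and covariance $(u_0^2+u_0)\mathrm I_m$. Its squared norm has mean $2r$ and variance at most $16r$, so it equals $\{2+o_{\mathbb P}(1)\}r$.

By (14), the second term has norm $O_{\mathbb P}(q^{1/4})$. The third has norm at most $|u-u_0|\,\|W\|/\sqrt{u_0}=O_{\mathbb P}(\sqrt r\,q^{-1/4})$. Both are $o_{\mathbb P}(\sqrt r)$ on $\mathcal A_n$. $\square$

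**Proof of Corollary 3.3.** Here $m\sim k_n\to\infty$ and $k_n=o(n)$.

*Part (i).* If $b\log m\to0$, then Theorem 3.2 with $s=0$ gives $D=o_{\mathbb P}(1)$, and (6) gives the parametric rate.

Conversely, suppose that $b\log m$ is bounded away from zero along a subsequence. Put $x=m^{-3/4}$ and $v=1/(2\sqrt m)$. At $T=m$ we have $-1/8\le\ell\le0$ on $(0,v]$. For large $m$, the posterior odds of $(x,v]$ against $(0,x]$ are therefore at least
$$
\tfrac12e^{-1/8}\{(v/x)^b-1\}\ge\tfrac12e^{-1/8}\,b\log(m^{1/4}/2),
$$
which is bounded away from zero. By stochastic monotonicity, so is $P(u>x\mid Y)$ on $\{T\ge m\}$. This event has probability tending to $1/2$.

Given $(u,Y)$, the variable $\|\vartheta\|^2$ is stochastically at least $u\chi^2_m$. Hence $\mathbb P(D>m^{1/4}/2)$ is bounded away from zero along the subsequence, and the parametric rate fails.

*Part (ii).* By (6) and Lemma B.1(b),
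$$
\mathbb E\|F-F_0\|^2=O(nk_n^{-2\alpha}+k_n+L)
$$
uniformly over the ball. Markov's inequality proves sufficiency.

Suppose instead that $L/k_n\to\infty$ along a subsequence. Then $b\log m\to0$ along it. The separated function has $s\ge cn$ for some $c>0$, since its squared approximation error is $O(k_n)$. Multiplying it by a number in $[0,1]$ gives a member of the ball with $s=\min(\lambda/2,cn)$.

For these truths $z_n\to-\infty$, so $D/s\to1$ in probability by Theorem 3.2. As $\lambda\ge2L$, we have $s/k_n\to\infty$. Uniform contraction thus fails with $\zeta_n=(s/k_n)^{1/2}$.

*Part (iii).* Here $s\asymp n$, and $\lambda=o(n)$ by (3). Thus $z_n\to\infty$ and $r\sim k_n$. Apply Theorem 3.2(iii) and (6). $\square$

### D Proof of Theorem 4.1

*Upper bounds.* For $F_0\in\mathfrak L(\Phi)$, the normalized risk of the fHS posterior mean is $d_0+E_0\|\bar uX-\theta\|^2$. With $b=\gamma/L_\gamma^4$, we have $L=L_\gamma+4\log L_\gamma$.

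By Lemma B.1(d), the excess risk on $\mathfrak L(\Phi_0)$ is at most $C\gamma/L_\gamma\le\gamma$ for small $\gamma$. By Lemma B.1(b) and the Lipschitz property of $\Delta$, the regret is at most $\Delta(m,L_\gamma)+C\sqrt{L_\gamma}$. The last statement of part (ii) is the second bound in Lemma B.1(d).

*Reduction of the lower bound.* Let $\hat F\in\mathcal C(\gamma)$. Give $\mathrm Q_0F_0/\sigma$ the distribution $\mathrm N(0,M\mathrm I_{d_0})$, with $M$ so large that $d_0/(1+M)\le\gamma$. For each fixed $\theta$, the average risk of estimating this component is at least its Bayes risk $d_0M/(1+M)\ge d_0-\gamma$.

After this averaging, $(\mathrm I-\mathrm Q_1)Y$ is independent of $X$ and its law does not depend on $\theta$. So $\hat\theta=\mathrm Q_1\hat F/\sigma$ is a randomized estimator based on $X$, and it satisfies
$$
E_{\theta=0}\|\hat\theta\|^2\le2\gamma,\qquad E_\theta\|\hat\theta-\theta\|^2\le r_m(\|\theta\|^2)+\operatorname{Reg}(\hat F)+\gamma\quad\text{for all }\theta. \tag{15}
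$$
The event $\mathcal B=\{\|\hat\theta\|>1\}$ has probability at most $2\gamma$ at $\theta=0$.

Fix $\kappa\in(0,1)$. If a law $P_1$ of $X$ has log-likelihood ratio $\Lambda$ with respect to $\mathrm N(0,\mathrm I_m)$, then
$$
P_1(\mathcal B)\le P_1\{\Lambda>(1-\kappa/2)L_\gamma\}+2\gamma^{\kappa/2}. \tag{16}
$$
To prove uniformity, it suffices to consider sequences with $\gamma\to0$ along which $m$ either is constant or diverges.

*Constant $m$.* Take $P_1=\mathrm N(\theta,\mathrm I_m)$ with $s=2(1-\kappa)L_\gamma$. Then $\Lambda\sim\mathrm N(s/2,s)$ under $P_1$, so $P_1(\mathcal B)\to0$ by (16). The risk at $\theta$ is therefore at least $\{1-o(1)\}s$. Since $r_m\le m$ and $\Delta(m,L_\gamma)\sim2L_\gamma$, (15) gives
$$
\operatorname{Reg}(\hat F)\ge\{1-\kappa-o(1)\}\Delta(m,L_\gamma).
$$

*Diverging $m$.* Put $x=(1-\kappa)\lambda(m,L_\gamma)$ and $v=x/(m+x)$. Let $\theta\sim\mathrm N(0,(x/m)\mathrm I_m)$, and let $P_1$ be the resulting marginal law of $X$. Under $P_1$, we have $T\sim(1+x/m)\chi_m^2$ and $\Lambda=\ell(v)$. By convexity and (3),
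$$
E_1\Lambda=K_m(x)\le(1-\kappa)L_\gamma,\qquad \operatorname{Var}_1\Lambda=\frac{x^2}{2m}\le4L_\gamma+\frac{16L_\gamma^2}m=o(L_\gamma^2).
$$
So $P_1(\mathcal B)\to0$ by (16) and Chebyshev's inequality.

The Bayes rule for this prior is $vX$, and its Bayes risk is $r_m(x)$. By concavity, the prior mean of $r_m(\|\theta\|^2)$ is at most $r_m(x)$. Averaging (15) over $\theta$ therefore gives
$$
\operatorname{Reg}(\hat F)+\gamma\ge E_1\|\hat\theta-vX\|^2\ge E_1\{(v\sqrt T-1)_+^2\mathbf 1_{\mathcal B^c}\}.
$$
The ratio $v^2T/\psi_m(x)$ has the law $\chi^2_m/m$, and $\psi_m(x)\ge(1-\kappa)^2\Delta(m,L_\gamma)\to\infty$. Hence
$$
\operatorname{Reg}(\hat F)\ge\{(1-\kappa)^2-o(1)\}\Delta(m,L_\gamma).
$$
Letting $\kappa\to0$ in the two cases proves (i).

*Part (ii).* Fix $\mathrm Q_0F_0=0$, and apply (16) to $\mathcal B=\{\|\mathrm Q_1F\|>\sigma\}$ with the same Gaussian prior on $\theta$. The prior average of the probability of $\mathcal B$ tends to zero. Also, $\|\theta\|^2/x\to1$ in prior probability. By Markov's inequality, there is a deterministic sequence $\theta$ along which $\|\theta\|^2/x\to1$ and the probability of $\mathcal B$ tends to zero. $\square$

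### E Proofs of the results in Section 5

**Proof of Theorem 5.1.** The likelihood and the prior factorize over $\mathfrak L_0$ and the mutually orthogonal ranges of $\mathrm Q_{(i)}-\mathrm Q_{(i-1)}$. At level $i$, the posterior is that of Section 3 with $(m,b)$ replaced by $(m_i,b_i)$. Let $s_i$ and $D_i$ be the corresponding signal size and loss, both zero when $m_i=0$. As in (6),
$$
\mathbb E\|F-F_0\|^2=2\sigma^2d_0+\|(\mathrm I-\mathrm Q_{(J)})F_0\|^2+\sigma^2\sum_{i=1}^J\mathbb ED_i .
$$

Fix $j$. Lemma B.1(b) gives
$$
\sum_{i\le j}\mathbb ED_i\le C\sum_{i\le j}(5m_i+i+L)\le C\{d_j-d_0+j(j+L)\}.
$$
Lemma B.1(c) gives
$$
\sum_{i>j}\mathbb ED_i\le\sum_{i>j}s_i+Cb^{1/8}\sum_{i\ge1}e^{-i/8}.
$$
Finally, $\sigma^2\sum_{i>j}s_i+\|(\mathrm I-\mathrm Q_{(J)})F_0\|^2=\|(\mathrm I-\mathrm Q_{(j)})F_0\|^2$. Minimizing over $j$ completes the proof. $\square$

**Proof of Corollary 5.2.** Apply Theorem 5.1 with $j=0$ and with $j=\lceil(\log_2n)/(1+2\alpha)\rceil\le J$. For the second choice, $d_j-d_0=O(2^j)$ and $j(j+L)=O(\log^2n)$. The approximation bounds of Section 2 give $\|(\mathrm I-\mathrm Q_{(j)})F_0\|^2=O(n2^{-2j\alpha})$ for every design. All three terms are $O(n^{1/(1+2\alpha)})$. Dividing by $n$ gives the result. $\square$
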